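# The Conjugate Descent Method and the Gaps of an Armijo-type Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Armijo-type line search can only return one of a fixed sequence of trial stepsizes. We ask whether the gaps in this sequence affect the conjugate descent method, and show that they can decide its convergence. Consider Dai's line search (A) with reduction factor $\lambda$ and sufficient descent constant $\sigma$. We determine a threshold $\Lambda(\sigma)$ such that, if $\lambda<\Lambda(\sigma)$, the method converges linearly without restarts on every twice continuously differentiable, strongly convex function with bounded Hessian. This covers all $\lambda\in(0,1)$ and $\sigma\ge\lambda^{1/4}$, including $\sigma=1$. If $\sigma<1$ and the Armijo constant is less than $\sigma/2$, the method can converge to a nonstationary point of such a function when $\lambda\ge\sigma^2$. Under the same conditions, $\Lambda(\sigma)$ is the exact threshold for the smallest reduction factor when the factor may vary periodically, and no reduction factor ensures convergence for all strongly convex functions that only have a Lipschitz gradient.

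**Key words:** unconstrained optimization, conjugate descent method, Armijo-type line search, linear convergence, counter-example.

**AMS classification:** 65K05, 90C30.

## 1. Introduction

Fletcher's conjugate descent (CD) method [5] minimizes a smooth function $f$ on $\mathbb R^n$ by the iteration

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{\|g_{k+1}\|^2}{-g_k^Td_k}, \tag{1.2}$$

where $g_k=g(x_k)=\nabla f(x_k)$ and $\|\cdot\|$ is the Euclidean norm. With exact line searches it coincides with the Fletcher-Reeves (FR) method.

Dai [1] proposed an Armijo-type line search, called (A), which tests the next search direction as well as the function value. An earlier search of this kind is due to Grippo and Lucidi [6]. Line search (A) takes as $\alpha_k$ the first of the numbers $1,\lambda,\lambda^2,\dots$ for which

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{1.3}$$

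$$g_{k+1}^Td_{k+1}\le-\sigma\|g_{k+1}\|^2. \tag{1.4}$$

Theorem 2.6 of [1] states that the CD method gives $\liminf\|g_k\|=0$ if $f$ is bounded below, $g$ is Lipschitz continuous, and $\sigma=1$. The last condition forbids any step beyond a one-dimensional minimizer of a convex function. There is a reason for it. Dai and Yuan [2] showed that, if a Wolfe-type line search tolerates any fixed amount of overshoot, then $\|d_k\|$ may grow exponentially and the method may converge to a nonstationary point; see also [7].

Less is known about the rate of convergence without restarts. Powell [9] observed that the FR method can jam, taking many short steps almost orthogonal to the gradient. For smooth strongly convex functions and exact line searches, Das Gupta, Freund, Sun and Taylor [3] gave the first non-asymptotic bound, but its contraction factor tends to one as $k$ grows. Wang and Ye [10] proved a linear decrease for the first $K$ iterations of the FR method with a fixed stepsize of order $K^{-2}$. The survey [11] lists the rate of the FR method as unknown.

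The analyses in [1, 2] use only inequalities satisfied by the stepsize. A backtracking search has one more property: it never returns a stepsize strictly between two consecutive trial values. Does this property matter? We show that it prevents the CD method from jamming. In order to jam, the method must drive its stepsizes to zero, and it cannot get across a sufficiently wide gap between two small trial values.

More precisely, let $f$ be twice continuously differentiable and strongly convex, with bounded Hessian. If $\lambda$ is less than a threshold $\Lambda(\sigma)$, then the stepsizes stay bounded away from zero and the function values converge Q-linearly (Theorem 2.5). We know of no earlier linear rate for the unmodified CD method on this class, even for $\sigma=1$, and of no earlier convergence theorem for it that tolerates a fixed amount of overshoot. For $2\delta<\sigma<1$, Theorem 2.8 shows that the gaps and the second derivatives are both needed, and that $\Lambda(\sigma)$ cannot be increased for searches with periodically varying reduction factors. For a constant factor, the range $\Lambda(\sigma)\le\lambda<\sigma^2$ is left open.

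## 2. Main results

We assume that $g_k\neq0$ for all $k$, since otherwise the method stops at a stationary point. It is useful to state the line search for general trial stepsizes. The search in [1] is the case $t_m=\lambda^m$.

**Line Search (A).** *Let $\delta\in(0,1)$ and $\sigma\in(0,1]$. Let $1=t_0>t_1>t_2>\cdots$ be trial stepsizes with $t_m\to0$ and $\lambda_0=\inf_m t_{m+1}/t_m>0$. Take as $\alpha_k$ the largest $t_m$ for which (1.3) and (1.4) hold.*

Define

$$r_k=\frac{-g_k^Td_k}{\|g_k\|^2},\qquad u_k(\alpha)=\frac{[g(x_k+\alpha d_k)-g_k]^Td_k}{-g_k^Td_k},\qquad u_k=u_k(\alpha_k).$$

Multiplying (1.2) by $g_{k+1}$ gives

$$r_1=1,\qquad r_{k+1}=2-u_k. \tag{2.1}$$

Thus a trial stepsize $\alpha$ satisfies (1.4) if and only if $u_k(\alpha)\le2-\sigma$.

**Assumption 2.1** *The function $f$ is twice continuously differentiable, and there are constants $0<\mu\le L$ such that $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$.*

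Under this assumption, Taylor's formula shows that both tests hold for $0<\alpha\le\delta_1|g_k^Td_k|/(L\|d_k\|^2)$, where $\delta_1=\min\{1,2(1-\delta)\}$. Hence, as in Lemma 2.2 of [1], the search terminates and

$$\alpha_k\ge\min\Big\{1,\ \lambda_0\delta_1\frac{|g_k^Td_k|}{L\|d_k\|^2}\Big\}. \tag{2.2}$$

We measure the quality of $d_k$ in the norm of the average Hessian. Let

$$H_k=\int_0^1\nabla^2f(x_k+t\alpha_kd_k)\,dt,\qquad \|v\|_k=(v^TH_kv)^{1/2},\qquad b_k=\frac{\|g_k\|}{\|d_k\|_k},\qquad a_k=r_kb_k .$$

Since $g_{k+1}-g_k=\alpha_kH_kd_k$, we have

$$a_kb_k=\frac{|g_k^Td_k|}{\|d_k\|_k^2},\qquad u_k=\frac{\alpha_k}{a_kb_k},\qquad \sigma\le r_k<2. \tag{2.3}$$

Jamming means that $a_k$ becomes small. The next lemma says that $b_{k+1}$ is then not much less than $a_k$.

**Lemma 2.2** *Suppose that Assumption 2.1 holds, and consider the CD method with line search (A). For every $\eta\in(0,1)$ there is a constant $b_*>0$ such that*

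$$b_{k+1}\ge\min\{(1-\eta)a_k,\ b_*\}\qquad\text{for all }k\ge1. \tag{2.4}$$

*If $f$ is quadratic, one can take $b_*=(1-\eta)\eta/(6\sqrt L)$.*

**Proof** By (2.3),

$$\alpha_k\|d_k\|_k=u_ka_k\|g_k\|\le2a_k\|g_k\|. \tag{2.5}$$

Since $\|H_kd_k\|\le\sqrt L\|d_k\|_k$, it follows that $\|g_{k+1}\|\le(1+2\sqrt L\,a_k)\|g_k\|$. By (1.2),

$$\frac{\|d_{k+1}\|_k}{\|g_{k+1}\|}\le\sqrt L+\frac{\|g_{k+1}\|\,\|d_k\|_k}{|g_k^Td_k|}=\sqrt L+\frac{\|g_{k+1}\|}{a_k\|g_k\|}\le\frac1{a_k}+3\sqrt L .$$

Therefore

$$\frac1{b_{k+1}}\le\omega_k\Big(\frac1{a_k}+3\sqrt L\Big),\qquad\text{where }\ \omega_k=\frac{\|d_{k+1}\|_{k+1}}{\|d_{k+1}\|_k}\le\sqrt{\frac L\mu}. \tag{2.6}$$

If $\omega_k\le1+\eta/2$, then (2.6) and the inequality $(1+\eta/2)^{-2}\ge1-\eta$ give

$$b_{k+1}\ge(1-\eta)\min\Big\{a_k,\ \frac{\eta}{6\sqrt L}\Big\}. \tag{2.7}$$

This settles the quadratic case, in which $\omega_k=1$.

In general, the iterates lie in the compact convex set $\mathcal L=\{x:f(x)\le f(x_1)\}$. Let $\Gamma$ bound $\|g\|$ on $\mathcal L$. Choose $\rho>0$ such that $\|\nabla^2f(x)-\nabla^2f(x')\|\le\eta\mu$ whenever $x,x'\in\mathcal L$ and $\|x-x'\|\le2\rho$, and put $\bar a=\rho\sqrt\mu/(2\Gamma)$. There are three cases.

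- If $a_k\le\bar a$ and $a_{k+1}\le\bar a$, then by (2.5) the steps $k$ and $k+1$ have length at most $\rho$. Hence $\|H_{k+1}-H_k\|\le\eta\mu$ and $\omega_k^2\le1+\eta$, so (2.7) holds.
- If $a_{k+1}>\bar a$, then $b_{k+1}>\bar a/2$.
- If $a_k>\bar a$, then (2.6) gives $b_{k+1}\ge\sqrt{\mu/L}\,(1/\bar a+3\sqrt L)^{-1}$.

Taking $b_*$ to be the least of the three constants completes the proof. $\Box$

If $b_{k+1}$ were equal to $a_k$, then (2.1) and (2.3) would give $a_{k+1}=2a_k-\alpha_k/a_{k-1}$. This suggests the recurrence

$$p_0=c,\qquad p_1=\sigma c,\qquad p_{j+1}=2p_j-\frac1{p_{j-1}}. \tag{2.8}$$

Call $c>0$ *safe* if all the $p_j$ are positive. Let $c_*(\sigma)$ be the infimum of the safe numbers, and define

$$\Lambda(\sigma)=\frac{\sigma}{(2-\sigma)\,c_*(\sigma)^2}. \tag{2.9}$$

**Lemma 2.3** *Every $c>c_*(\sigma)$ is safe and gives $p_j\to\infty$. The function $\Lambda$ is increasing, $\Lambda(1)=1$, and*

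$$\Lambda(\sigma)\ge\frac{\sigma^3}{2-\sigma}>\sigma^4\qquad\text{for }0<\sigma<1.$$

**Proof** Let $\{p_j\}$ and $\{p_j'\}$ satisfy the last equation in (2.8), with $0<p_0\le p_0'$ and $0<p_1\le p_1'$. By induction,

$$p_j'-p_j\ge2^{j-1}(p_1'-p_1)\qquad\text{for }j\ge1\text{, as long as }p_0,\dots,p_{j-1}>0. \tag{2.10}$$

Comparison with a smaller safe number proves the first assertion. It also follows from (2.10) that $c_*$ is nonincreasing in $\sigma$. Comparison with the constant solution $1$ shows that $1/\sigma$ is safe and that no $c<1$ is safe. Thus $1\le c_*\le1/\sigma$. The remaining assertions follow from (2.9) and $\sigma(2-\sigma)<1$. $\Box$

The next lemma shows that a single gap in the set of stepsizes acts as a barrier.

**Lemma 2.4** *Let $0<\lambda<\Lambda(\sigma)$. There are constants $\eta\in(0,1)$ and $c,c_0>0$, depending only on $\lambda$ and $\sigma$, with the following property. Let $A>0$, and let $a_k,b_k,\alpha_k$ be positive numbers such that $b_1\ge c\sqrt A$ and, for all $k\ge1$,*

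$$a_k\ge\sigma b_k,\qquad a_{k+1}=\Big(2-\frac{\alpha_k}{a_kb_k}\Big)b_{k+1}, \tag{2.11}$$

$$b_{k+1}\ge\min\{(1-\eta)a_k,\ c\sqrt A\},\qquad \alpha_k\notin(A,A/\lambda). \tag{2.12}$$

*Then $a_k\ge c_0\sqrt A$ and $b_k\ge c_0\sqrt A$ for all $k$.*

**Proof** By scaling, we may take $A=1$. Put $\bar c=[\sigma/(\lambda(2-\sigma))]^{1/2}$. Then $\bar c>c_*$, and we fix $c\in(c_*,\bar c)$. Order pairs of numbers componentwise, and define

$$F(b,a)=(1-\eta)\,(a,\ 2a-1/b),\qquad P_0=(c,\sigma c),\qquad P_{j+1}=F(P_j).$$

The map $F$ preserves the order of positive pairs.

For $\eta=0$ we have $P_j=(p_j,p_{j+1})$, and by Lemma 2.3 some $P_J$ is strictly greater than $(2,3)$. By continuity, we can fix $\eta\in(0,1/3]$ so small that $P_0,\dots,P_J$ are positive, $P_J\ge(2,3)$, and $(1-\eta)\bar c\ge c$. Since $F(2,3)\ge(2,3)$, all later $P_j$ are at least $(2,3)$. Hence there is $c_0>0$ with $P_j\ge(c_0,c_0)$ for all $j$.

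We prove by induction that each pair $(b_k,a_k)$ is at least some $P_j$. Whenever $b_k\ge c$, we have $(b_k,a_k)\ge P_0$, and this covers $k=1$.

Suppose that $(b_k,a_k)\ge P_j$ and $b_{k+1}<c$. Then (2.12) gives $b_{k+1}\ge(1-\eta)a_k$, and so $a_k<\bar c$. By (2.11) and $a_{k+1}\ge\sigma b_{k+1}$,

$$\alpha_k\le(2-\sigma)a_kb_k\le\frac{2-\sigma}{\sigma}a_k^2<\frac1\lambda .$$

Since $\alpha_k\notin(1,1/\lambda)$, it follows that $\alpha_k\le1$. Consequently

$$a_{k+1}\ge\Big(2-\frac{\alpha_k}{a_kb_k}\Big)(1-\eta)a_k\ge(1-\eta)\Big(2a_k-\frac1{b_k}\Big).$$

Thus $(b_{k+1},a_{k+1})\ge F(b_k,a_k)\ge P_{j+1}$, which completes the induction. $\Box$

We can now prove the main convergence result.

**Theorem 2.5** *Suppose that Assumption 2.1 holds, and let $f^*=\min f$. Consider the CD method with line search (A), where*

$$\liminf_{m\to\infty}\frac{t_{m+1}}{t_m}<\Lambda(\sigma). \tag{2.13}$$

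*Then for every starting point,*

$$\inf_k\frac{-g_k^Td_k}{\|g_k\|\,\|d_k\|}>0,\qquad \underline\alpha=\inf_k\alpha_k>0,$$

*and*

$$f(x_{k+1})-f^*\le(1-2\delta\sigma\mu\,\underline\alpha)\,(f(x_k)-f^*)\qquad\text{for all }k\ge1. \tag{2.14}$$

*If $f$ is quadratic and $t_m=\lambda^m$, then $\underline\alpha\ge\min\{1,C/L\}$, where $C>0$ depends only on $\lambda$, $\sigma$ and $\delta$.*

**Proof** Choose $\lambda$ strictly between the two sides of (2.13), or take the given $\lambda$ if $t_m=\lambda^m$. Take $\eta,c,c_0$ from Lemma 2.4 and $b_*$ from Lemma 2.2. There are arbitrarily small numbers $A$ such that $(A,A/\lambda)$ contains no trial stepsize. Fix one with $c\sqrt A\le\min\{b_1,b_*\}$.

Relations (2.1), (2.3) and (2.4) give (2.11) and (2.12). Hence $a_k,b_k\ge c_0\sqrt A$ for all $k$. It follows that

$$\frac{-g_k^Td_k}{\|g_k\|\,\|d_k\|}\ge\sqrt\mu\,a_k\ge c_0\sqrt{\mu A},$$

and, by (2.2) and (2.3),

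$$\alpha_k\ge\min\{1,\ \lambda_0\delta_1(\mu/L)\,c_0^2A\}.$$

By (1.3) and (1.4),

$$f(x_k)-f(x_{k+1})\ge\delta\sigma\alpha_k\|g_k\|^2. \tag{2.15}$$

Together with $\|g_k\|^2\ge2\mu(f(x_k)-f^*)$, this proves (2.14).

Now let $f$ be quadratic and $t_m=\lambda^m$. Then $b_1\ge1/\sqrt L\ge b_*$. We may take for $A$ the largest integer power of $\lambda$ with $c\sqrt A\le b_*$, so that $A\ge\lambda b_*^2/c^2$. Moreover, (2.2) holds with $\|d_k\|_k^2$ in place of $L\|d_k\|^2$. Thus $\alpha_k\ge\min\{1,\lambda\delta_1c_0^2A\}$, and the value of $b_*$ in Lemma 2.2 gives the last assertion. $\Box$

By Lemma 2.3, the theorem applies to $t_m=\lambda^m$ whenever $\sigma\ge\lambda^{1/4}$. In particular, it applies to the method of [1, Theorem 2.6] for every $\lambda\in(0,1)$.

For step halving, $\sigma\ge0.81$ is enough. Indeed, $\sigma=0.81$ and $c=1.166$ give $p_2>1.03$ and $p_3>1.003$. This $c$ is therefore safe by (2.10), and $\Lambda(0.81)\ge0.81/(1.19\cdot1.166^2)>1/2$.

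The argument also has a local form, which does not require $f$ to be convex.

**Theorem 2.6** *Consider the CD method with line search (A) and (2.13). Suppose that $x_k\to\bar x$, that $f$ is twice continuously differentiable near $\bar x$, and that $\nabla^2f(\bar x)$ is positive definite. Then $g(\bar x)=0$, $\inf_k\alpha_k>0$, and $f(x_k)\to f(\bar x)$ Q-linearly.*

**Proof** The Hessian bounds of Assumption 2.1 hold on a ball around $\bar x$. Since $\alpha_k\|d_k\|\to0$, this ball contains the segment from $x_k$ to $x_k+(\alpha_k/\lambda_0)d_k$ for all large $k$. If $\alpha_k<1$, that segment contains the last rejected trial point. Hence (2.2), (2.3) and (2.6) hold for all large $k$.

Since $H_k\to\nabla^2f(\bar x)$, we have $\omega_k\to1$, so (2.7) also holds for all large $k$. Starting Lemma 2.4 from a large index, we obtain $\inf_k\alpha_k>0$ as before. Then (2.15) gives $g_k\to0$. The linear rate follows from (2.15) and strong convexity on the ball. $\Box$

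We turn to counter-examples. As in [2], they use overshoot to make $\|d_k\|$ grow exponentially. Here, however, the function must be strongly convex, and each stepsize must be the one that backtracking actually selects.

Write $e_k=|g_k^Td_k|/\|d_k\|$. Squaring $d_{k+1}+g_{k+1}=\beta_{k+1}d_k$ and dividing by $\|g_{k+1}\|^4$, as in [4], gives

$$\frac{r_{k+1}^2}{e_{k+1}^2}=\frac1{e_k^2}+\frac{2r_{k+1}-1}{\|g_{k+1}\|^2}. \tag{2.16}$$

We say that the method *fails* on $f$ if, from some starting point, its iterates converge to a point at which $g\ne0$.

**Lemma 2.7** *Let $2\delta<\sigma<1$. Let $r_2,r_3,\dots$ be a periodic sequence in $[\sigma,2)$ whose product over one period is less than one. Put*

$$q_1=1,\qquad q_k=r_2\cdots r_k,\qquad u_k=2-r_{k+1},\qquad \hat\alpha_k=u_kq_kq_{k-1}\quad(k\ge2).$$

*Suppose that one of the following holds.*

*(a) $r_k=\sigma$ for all $k\ge2$.*

*(b) $r_k=\sigma$ for all $k\ge2$, and $t_{m+1}/t_m\to1$.*

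*(c) There are $\lambda\in[\lambda_0,1)$ and arbitrarily small $\tau>0$ such that, for every $k\ge2$, the number $\tau\hat\alpha_k$ is a trial stepsize, and either $u_k=2-\sigma$, or $u_k>\lambda(2-\sigma)$ and the next larger trial stepsize is $\tau\hat\alpha_k/\lambda$.*

*Then the CD method with line search (A) fails on a strongly convex function of two variables with Lipschitz gradient. In cases (b) and (c), this function can be chosen to satisfy Assumption 2.1.*

**Proof** We first fix a small $\varepsilon>0$, and then a much smaller $\tau>0$. The constants in $O(\cdot)$ do not depend on $k$, $\varepsilon$ or $\tau$. Note that $q_k$ decays geometrically. Superscripts denote coordinates.

*Step 1: the gradients.* Let $g_1=(-\varepsilon,0)$, and let $g_2$ be the unit vector with $g_2^{(1)}=(1-r_2)\varepsilon$ and $g_2^{(2)}>0$. Define the directions by (1.2), and for $k\ge2$ put

$$g_{k+1}=g_k+\nu_kd_k,\qquad \nu_k=u_k|g_k^Td_k|/\|d_k\|^2 .$$

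Then $(g_{k+1}-g_k)^Td_k=u_k|g_k^Td_k|$ for all $k\ge1$, where $u_1=2-r_2$. By (2.1), the numbers $r_k$ have their earlier meaning.

Write $e_k=\varepsilon q_k\pi_k$, so that $\pi_1=1$. From (2.16) and the definition of $\nu_k$,

$$\frac1{\pi_{k+1}^2}=\frac1{\pi_k^2}+\frac{(2r_{k+1}-1)\varepsilon^2q_k^2}{\|g_{k+1}\|^2}\qquad(k\ge1),$$

$$\|g_{k+1}\|^2=\|g_k\|^2-u_k(2-u_k)\varepsilon^2q_k^2\pi_k^2\qquad(k\ge2).$$

Since $\sum q_k^2<\infty$, induction shows that, for small $\varepsilon$ and $k\ge2$, both $\pi_k$ and $\|g_k\|$ equal $1+O(\varepsilon^2)$. Both sequences then converge. As $\|d_k\|=r_k\|g_k\|^2/e_k$, we obtain

$$\|d_k\|=\frac{1+O(\varepsilon^2)}{\varepsilon q_{k-1}},\qquad \nu_k=\varepsilon^2\hat\alpha_k\chi_k\qquad(k\ge2), \tag{2.17}$$

where $\chi_k=\pi_k^2/\|g_k\|^2=1+O(\varepsilon^2)$ converges.

We have $\det(d_1,g_2)>0$, and $\det(d_k,g_{k+1})=\beta_k\det(d_{k-1},g_k)$ for $k\ge2$. Hence $\det(d_k,d_{k+1})<0$ for all $k$, so the directions turn clockwise. By (1.2), the angle between $d_k$ and $d_{k+1}$ is $O(\|g_{k+1}\|/\|d_{k+1}\|)=O(\varepsilon q_k)$. The total turn is thus $O(\varepsilon)$.

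Rotate all the vectors anticlockwise through a sufficiently small positive angle. Then

- both coordinates of $d_1$ and of $g_2-g_1$ are positive, and $g_2^{(2)}-g_1^{(2)}>1/2$;
- $d_k^{(1)}>0>d_k^{(2)}$ for all $k\ge2$.

*Step 2: the iterates.* Put $\alpha_1=1$. For $k\ge2$, let $\alpha_k$ be the largest trial stepsize not exceeding $\tau\hat\alpha_k$. Put $x_1=0$, and define $x_k$ by (1.1). Then

$$g_{k+1}-g_k=h_k(x_{k+1}-x_k),\qquad h_k=\nu_k/\alpha_k\qquad(k\ge2).$$

By (2.17), $h_k$ lies between $\varepsilon^2/(2\tau)$ and $2\varepsilon^2/(\lambda_0\tau)$. In cases (b) and (c), the sequence $h_k$ converges, and for small $\tau$,

$$h_k=(1+O(\varepsilon^2))\,\varepsilon^2/\tau. \tag{2.18}$$

Further,

$$\ell:=\lambda_0^{-1}\sum_{k\ge2}\alpha_k\|d_k\|=O(\tau/\varepsilon).$$

Thus $x_k\to x_\infty$ and $g_k\to g_\infty$, with $g_\infty\ne0$. Put $\xi_1=x_2^{(1)}$ and $\xi_2=x_2^{(2)}-\ell$. Both numbers are positive for small $\tau$. The segments

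$$\{x_k+\alpha d_k:\ 0\le\alpha\le\alpha_k/\lambda_0\},\qquad k\ge2, \tag{2.19}$$

lie in the quadrant $x^{(1)}\ge\xi_1$, $x^{(2)}\ge\xi_2$.

*Step 3: the function.* For $i=1,2$, the nodes $x_k^{(i)}$, $k\ge2$, are strictly monotone. Define $\psi_i$ with $\psi_i(x_k^{(i)})=g_k^{(i)}$ for $k\ge2$ as follows.

In case (a), interpolate linearly between the nodes, and extend with slope $h_2$ beyond $x_2^{(i)}$ and $x_\infty^{(i)}$.

In cases (b) and (c), use cubic Hermite interpolation with derivative $h_k$ at $x_k^{(i)}$. Extend linearly with slope $h_2$ beyond $x_2^{(i)}$, and with slope $\lim h_k$ beyond $x_\infty^{(i)}$. On the $k$-th interval, $\psi_i'$ differs from $h_k$ by at most $|h_{k+1}-h_k|$. Therefore $\psi_i$ is continuously differentiable, also at $x_\infty^{(i)}$, and $\psi_i'$ satisfies the estimate (2.18).

In all cases,

$$\psi_1(\xi_1)=g_2^{(1)}>g_1^{(1)},\qquad \psi_2(\xi_2)=g_2^{(2)}-O(\varepsilon)>g_1^{(2)}.$$

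We can therefore redefine $\psi_i$ on $(-\infty,\xi_i)$ so that

$$\psi_i(0)=g_1^{(i)},\qquad \int_0^{\xi_i}\psi_i(t)\,dt\le g_1^{(i)}\xi_i+\tau,$$

while keeping its regularity and keeping its slopes between two positive constants. It suffices to let $\psi_i$ rise very slowly from $0$ until just before $\xi_i$. Define

$$f(x)=\int_0^{x^{(1)}}\psi_1(t)\,dt+\int_0^{x^{(2)}}\psi_2(t)\,dt .$$

This function is strongly convex, has the stated regularity, and satisfies $\nabla f(x_k)=g_k$ for all $k\ge1$.

*Step 4: the line search.* Every $\alpha_k$ satisfies (1.4), because $u_k\le2-\sigma$. For the first step,

$$f(x_2)-f(x_1)\le g_1^Td_1+O(\tau/\varepsilon).$$

So (1.3) holds when $\tau$ is small, and $\alpha_1=1$ is accepted.

Let $k\ge2$. Between $x_k$ and $x_{k+1}$, the second derivative of $\alpha\mapsto f(x_k+\alpha d_k)$ is $h_k\|d_k\|^2$ in case (a). In cases (b) and (c), it is $(1+O(\varepsilon^2))h_k\|d_k\|^2$ on the whole segment (2.19). Since $\alpha_kh_k\|d_k\|^2=u_k|g_k^Td_k|$,

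$$f(x_{k+1})-f(x_k)=\big(1-u_k/2+O(\varepsilon^2)\big)\,\alpha_kg_k^Td_k .$$

As $1-u_k/2\ge\sigma/2>\delta$, condition (1.3) holds.

Finally, $u_k(\alpha)$ is strictly increasing in $\alpha$. If $u_k=2-\sigma$, every larger trial stepsize therefore violates (1.4). Otherwise we are in case (c), and

$$u_k(\alpha_k/\lambda)=(1+O(\varepsilon^2))\,u_k/\lambda>2-\sigma,$$

because $u_k$ takes only finitely many values. Again every larger trial stepsize is rejected. So the method generates $\{x_k\}$, and $g(x_\infty)=g_\infty\neq0$. $\Box$

**Theorem 2.8** *Let $2\delta<\sigma<1$, and consider the CD method with line search (A) in two variables.*

*(i) For any trial stepsizes, the method fails on some strongly convex function with Lipschitz gradient.*

*(ii) If $t_{m+1}/t_m\to1$, or if $t_m=\lambda^m$ with $\sigma^2\le\lambda<1$, the method fails on some function satisfying Assumption 2.1.*

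*(iii) For every $\lambda$ with $\Lambda(\sigma)<\lambda<1$, there are trial stepsizes whose ratios $t_{m+1}/t_m$ are periodic, with period at most three and least value $\lambda$, such that the method fails on some function satisfying Assumption 2.1.*

**Proof** Part (i) and the first half of (ii) are cases (a) and (b) of Lemma 2.7.

Let $t_m=\lambda^m$ with $\lambda\ge\sigma^2$. Let $j\ge1$ be the largest integer with $\lambda^{j/2}\ge\sigma$, and take $r_k=r=\lambda^{j/2}$ for all $k\ge2$. Then $\hat\alpha_{k+1}=\lambda^j\hat\alpha_k$, so all the numbers $\tau\hat\alpha_k$ are trial stepsizes if $\tau\hat\alpha_2$ is. Since $\sigma>r\sqrt\lambda$ and $r(1-\lambda^{3/2})\le2(1-\lambda)$,

$$\lambda(2-\sigma)<2\lambda-r\lambda^{3/2}\le2-r=u_k .$$

Thus case (c) applies, and (ii) is proved.

In (iii) we may now assume that $\lambda<\sigma^2$. Put $c=[\sigma/(\lambda(2-\sigma))]^{1/2}$, and let $\{p_j\}$ be given by (2.8). Since $c<c_*$, there is a first index $J$ with $p_{J+1}<\sigma p_J$. For $1\le j\le J$, put

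$$v_j=\frac1{p_jp_{j-1}}=2-\frac{p_{j+1}}{p_j}.$$

Then $v_j\le2-\sigma$ for $j<J$, and $v_J>2-\sigma$. Since $v_1=\lambda(2-\sigma)/\sigma^2<2-\sigma$, we have $J\ge2$.

We claim that

$$v_j>\lambda(2-\sigma)\qquad\text{for }1\le j<J. \tag{2.20}$$

Otherwise $p_jp_{j-1}\ge c^2/\sigma$ for some such $j$. As $p_j\ge\sigma p_{j-1}$ and $p_{j+1}\ge\sigma p_j$, this gives $(p_j,p_{j+1})\ge(p_0,p_1)$. By (2.10) and induction, $p_{j+i}\ge p_i>0$ for all $i$. Then $c$ would be safe, which is a contradiction.

Define

$$\lambda'=(2-\sigma)p_Jp_{J-1},\qquad \lambda''=\sigma p_J/p_{J-1}.$$

Both numbers lie in $[\sigma^2,1)$. For $\lambda'$, we have $\lambda'=(2-\sigma)/v_J<1$, while $p_J\ge\sigma^2p_{J-2}$ gives $\lambda'\ge\sigma^2(2-\sigma)/v_{J-1}\ge\sigma^2$. For $\lambda''$, put $s=p_J/p_{J-1}\ge\sigma$. Then

$$2-s=v_{J-1}=v_J\,\frac{p_J}{p_{J-2}}>(2-\sigma)\sigma s .$$

Hence $s<2/(1+2\sigma-\sigma^2)\le1/\sigma$, and so $\sigma^2\le\lambda''<1$.

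Let the ratios $t_{m+1}/t_m$ run cyclically through $\lambda',\lambda'',\lambda$. Put $\gamma=\sigma p_J/c$, so that $\gamma^2=\lambda\lambda'\lambda''<1$. Define

$$q_{j+1}=p_j/c\quad(0\le j\le J),\qquad q_{k+J+1}=\gamma q_k\quad(k\ge1).$$

The ratios $r_{k+1}=q_{k+1}/q_k$ lie in $[\sigma,2)$ and have period $J+1$. Their product over a period is $\gamma$. Over the first period we have

$$(u_k,\ c^2\hat\alpha_k)=\begin{cases}(v_{k-1},\ 1), & 2\le k\le J,\\ (2-\sigma,\ \lambda'), & k=J+1,\\ (2-\sigma,\ \lambda'\lambda''), & k=J+2,\end{cases}$$

and $\hat\alpha_{k+J+1}=\gamma^2\hat\alpha_k$.

Take $\tau=c^2\gamma^{2m}$ with $m\ge1$. Every $\tau\hat\alpha_k$ is then a trial stepsize. If $u_k\ne2-\sigma$, this stepsize is a power of $\gamma^2$, so the next larger trial stepsize is $1/\lambda$ times it. By (2.20), case (c) of Lemma 2.7 applies. $\Box$

Since $\Lambda(\sigma)\to1$ as $\sigma\to1$, Theorems 2.5 and 2.8 give the following characterization for $\delta<1/2$. There is a $\sigma\in(2\delta,1)$ for which the method converges to the minimizer of every function satisfying Assumption 2.1 if and only if $\liminf t_{m+1}/t_m<1$.

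When the gaps are narrow enough, no special construction is needed. The method then fails on the standard tridiagonal quadratic used for lower complexity bounds in [8].

**Theorem 2.9** *Let $2\delta\le\sigma<1$ and $t_m=\lambda^m$, where $\lambda(2-\sigma)>1$. Let $T$ be the tridiagonal matrix of order $n=2N+1$ with diagonal entries $2$ and off-diagonal entries $-1$, and let*

$$f(x)=K\big(\tfrac12x^TTx-x^{(1)}\big),\qquad K\ge2(N+1)^2/\sigma .$$

*If $N$ is large enough, the CD method with line search (A) and $x_1=0$ converges to a nonstationary point.*

**Proof** The least eigenvalue of $KT$ is

$$\mu=4K\sin^2\frac{\pi}{2n+2}\ge\frac{K}{(N+1)^2}\ge\frac2\sigma .$$

Since $f$ is quadratic and $2\delta\le\sigma$, a stepsize $\alpha$ passes both tests exactly when $u_k(\alpha)\le2-\sigma$. As $\|d_k\|\ge r_k\|g_k\|$, we have $u_k(1)\ge\mu r_k\ge2$. So the unit step is always rejected, and $u_k>\lambda(2-\sigma)$. Thus $r=r_{k+1}$ lies in $[\sigma,\ 2-\lambda(2-\sigma))$.

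If $r\ge1/2$, then (2.16) gives $e_{k+1}\le re_k$. If $r<1/2$, we use

$$\|g_{k+1}\|\ge|g_{k+1}^Td_k|/\|d_k\|=(1-r)e_k$$

in (2.16) and obtain $e_{k+1}\le(1-r)e_k$. Therefore

$$e_k\le K\theta^{k-1},\qquad \theta=\max\{2-\lambda(2-\sigma),\ 1-\sigma\}<1 .$$

The $k$-th step has length at most $2e_k/\mu$, so the iterates converge. It reduces $f$ by at most $e_k^2/(2\mu)$, so

$$f(x_{N+1})-\lim_{k\to\infty}f(x_k)\le\frac{K(N+1)^2\theta^{2N}}{2(1-\theta^2)}. \tag{2.21}$$

On the other hand, only the first $N$ coordinates of $x_{N+1}$ can be nonzero. The minimum of $f$ over the first $j$ coordinates is $-Kj/(2j+2)$. Hence $f(x_{N+1})-f^*\ge K/(4N+4)$. For large $N$ this exceeds the right side of (2.21), and the limit is not the minimizer. $\Box$

## 3. Some Discussions

The discreteness of a backtracking search is usually regarded as a small loss of accuracy. For the CD method it works as a safeguard. When the directions deteriorate, the stepsize must eventually jump across a gap. The resulting step falls short of the line minimizer, and by (2.1) this improves the next direction. The threshold $\Lambda(\sigma)$ measures how much overshoot this mechanism can absorb.

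Lemmas 2.2 and 2.4 do not use the maximality of $\alpha_k$. The angle bound in Theorem 2.5 therefore holds for any rule that selects, from the fixed trial set, a stepsize satisfying (1.3) and (1.4). It is essential that the set is fixed. Our results say nothing about searches that compute a new initial trial value by interpolation at every iteration.

For $2\delta<\sigma<1$, Theorems 2.5 and 2.8(iii) identify $\Lambda(\sigma)$ as the exact threshold for general trial stepsizes, apart from the case of equality. For a constant reduction factor we have not closed the range $\Lambda(\sigma)\le\lambda<\sigma^2$. With step halving and $2\delta<\sigma$, for example, the method converges linearly under Assumption 2.1 for $\sigma\ge0.81$ and can fail for $\sigma\le1/\sqrt2$.

Finally, the bound (2.14) for quadratics is of the same order as that of steepest descent. It excludes jamming, but it does not show acceleration. The proof also relies on the denominator $-g_k^Td_k$ in (1.2), and we do not know whether the gaps give a similar protection to the FR method.
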